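\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,mathtools,enumitem}
\usepackage[a4paper,margin=28mm]{geometry}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\F}{\mathcal F}
\newcommand{\thh}{\widehat\theta}
\newcommand{\bhat}{\widehat b}
\newcommand{\ph}{\varphi}
\newcommand{\ups}{\upsilon}
\newcommand{\eps}{\varepsilon}
\newcommand{\vs}{\varsigma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\setlist[enumerate]{label=(\roman*),leftmargin=*}
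\allowdisplaybreaks[1]
\title[Large Deviations and Settling Times in Self-Tuning Regulation]{Large Deviations and Settling Times in Least-Squares Self-Tuning Regulation with Unknown Input Gain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\begin{abstract}
We determine how long the {\AA}str\"om--Wittenmark self-tuning regulator can take to settle when its input gain is estimated. The plant is minimum phase, has $d\ge2$ unknown coefficients and satisfies standard coprimeness and degree conditions. The noise is independent and Gaussian, the reference is zero, and ordinary least squares (LS) is used without safeguards. The ratio $\beta_n$ of the true gain to its estimate satisfies a large deviation principle with speed $\log n$ and rate function $\frac{d-1}2\min\{(\beta-1)^2,1\}$. In particular, the estimate has the wrong sign with probability $n^{-(d-1)/2+o(1)}$. The last time at which the tracking residual exceeds a fixed level has a tail of the same order, however large the level is. So does the last time at which the feedback coefficients are inaccurate. For a first-order plant these times are almost surely finite but have infinite mean. The exponents depend on the plant only through $d$. The upper bounds follow from a likelihood ratio martingale. The lower bounds use a change of measure and a count of the returns of the gain estimate to a neighborhood of zero.
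\end{abstract}
\maketitle

\section{Introduction}
The self-tuning regulator (STR) of {\AA}str\"om and Wittenmark~\cite{AW73} fits a plant model by least squares (LS) and applies the minimum variance input for the fitted model. Convergence theorems say that it eventually behaves like the optimal regulator. They do not say how likely it is to burst after a long period of operation.

Consider the plant
\begin{equation}\label{eq:plant}
 A(z)y_{n+1}=B(z)u_n+w_{n+1},\qquad
 A(z)\triangleq1+\sum_{i=1}^pa_iz^i,\quad B(z)\triangleq\sum_{j=1}^qb_jz^{j-1},
\end{equation}
with output $y_n$, input $u_n$, noise $w_n$ and backward shift $z$. The $d\triangleq p+q$ coefficients are unknown, and the control law divides by the estimate of the gain $b_1$.

Guo and Chen~\cite{GC91} and Guo~\cite{Guo95} proved stability and optimality for minimum-phase plants when the gain is known or its estimate is safeguarded. Kumar~\cite{Kumar90} treated the unmodified regulator in Gaussian noise for almost every plant. Liu~\cite{Liu26} recently proved stability, optimality and consistency of the unmodified regulator for every minimum-phase plant satisfying coprimeness and degree conditions, with $d\ge2$. He also showed that under zero reference the information about the gain grows only like $\log n$, and obtained a central limit theorem and a law of the iterated logarithm on that scale. His paper is the starting point of this one.

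Less is known about rare events. Rantzer~\cite{Rantzer18} gave concentration bounds for a scalar plant with known gain. The high-probability regret bounds in~\cite{Singh23,MS26} concern regulators with probing and clipping. Bursts caused by poor excitation or by deterministic disturbances are studied in~\cite{Anderson85,Tsakalis97,XuLi19}, and Lai and Robbins~\cite{LR82} showed that certainty equivalence can stop learning altogether. Large deviations of LS in a stationary autoregression have speed $n$~\cite{BGR97}. Last times of error for ordinary estimators are studied in~\cite{HF92}. We know of no matching upper and lower tail bounds for the STR with unknown gain.

Logarithmic information suggests that large errors in the gain have polynomially small probability. Such errors need not affect control, because under zero reference the input depends only on ratios of estimates, and these converge almost at the rate $n^{-1/2}$. Does the slow learning of the gain nevertheless delay the tuning of the regulator, and by how much?

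We answer this for Gaussian noise and zero reference, under the plant conditions of~\cite{Liu26}. We find the large deviation rate function of the gain estimate. We then prove that a burst occurs after time $n$ with probability $n^{-(d-1)/2+o(1)}$. Thus the settling time has a power tail although the noise is Gaussian. With known gain it has moments of all orders.

Two difficulties arise. The upper bounds must hold on paths where the gain estimate is nearly zero, so they cannot start from stability. For the lower bound on bursts, a change of sign is not enough. A burst requires an estimate of size about $n^{-1/2}$, whereas near zero the estimate moves in steps of about $n^{-1/4}$. We show that the resulting loss of $n^{-1/4}$ is offset by about $n^{1/4}$ returns.

Sections~\ref{sec:model} and~\ref{sec:main} give the setting and the results. Section~\ref{sec:prelim} collects identities and a priori estimates. Section~\ref{sec:upper} proves the upper bounds. Sections~\ref{sec:lower} and~\ref{sec:burst} prove the lower bounds for the gain and for bursts.

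\subsection{Notation}
Write $\norm v_M^2\triangleq v^TMv$ and $\Delta v_t\triangleq v_{t+1}-v_t$, and put
\[
 m\triangleq d-1,\qquad \tau\triangleq\log n,\qquad L\triangleq\tau^{5/4},\qquad \omega\triangleq\sqrt{m\tau/n}.
\]
Estimates are stated for large $n$. The positive constants $c,C$ are deterministic, do not depend on time indices and may change between lines. The symbol $\asymp$ denotes two-sided bounds with such constants. An assertion holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(n^{-K})$ for every $K$.

\section{Problem Formulation}\label{sec:model}
\subsection{Model and regulator}
Let
\[
 \theta\triangleq(-a_1,\ldots,-a_p,b_1,\ldots,b_q)^T,\qquad
 \ph_n\triangleq(y_n,\ldots,y_{n-p+1},u_n,\ldots,u_{n-q+1})^T,
\]
so that $y_{n+1}=\theta^T\ph_n+w_{n+1}$. The regulator is
\begin{equation}\label{eq:str}
 \thh_n^T\ph_n=0,\qquad
 \thh_{n+1}=\thh_n+\frac{P_n\ph_ny_{n+1}}{1+\ph_n^TP_n\ph_n},\qquad
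 P_{n+1}^{-1}=P_n^{-1}+\ph_n\ph_n^T.
\end{equation}
The first equation determines $u_n$ when the gain estimate $\bhat_{1,n}$, the $(p+1)$st entry of $\thh_n$, is nonzero.

\subsection{Assumptions}
\begin{assumption}\label{ass:noise}
The $w_n$, $n\ge1$, are independent $\mathcal N(0,\sigma^2)$ variables with $\sigma>0$. The initial history, $\thh_0$ and $P_0>0$ are deterministic, and $\bhat_{1,0}\ne0$.
\end{assumption}
\begin{assumption}\label{ass:plant}
We have $d\ge2$, $B(z)\ne0$ for $|z|\le1$ and $\gcd(A-1,B)=1$. Moreover, $\deg(A-1)=p$ or $\deg B=q-1$.
\end{assumption}
Assumption~\ref{ass:plant} forces $p\ge1$. Let $\F_n\triangleq\sigma(w_1,\ldots,w_n)$. Given $\F_n$, the estimate $\bhat_{1,n+1}$ either equals $\bhat_{1,n}$ or has a density. Hence the regulator is almost surely well defined.

\subsection{Gain errors and settling times}
Define the gain ratios, the tracking residual, its energy and the error in the feedback coefficients by
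\[
 s_n\triangleq\frac{\bhat_{1,n}}{b_1},\quad \beta_n\triangleq\frac1{s_n},\quad
 \eps_n\triangleq\theta^T\ph_n,\quad R_n\triangleq\sum_{t<n}\eps_t^2,\quad
 \mathsf e_n\triangleq\Big\|\frac{\thh_n}{\bhat_{1,n}}-\frac\theta{b_1}\Big\|.
\]
Under Assumptions~\ref{ass:noise}--\ref{ass:plant}, Liu~\cite[Theorem~3.1, Corollaries~3.5 and~3.9]{Liu26} proved that almost surely
\begin{equation}\label{eq:liu}
 \thh_n\to\theta,\quad \sum_{t<n}\norm{\ph_t}^2=O(n),\quad
 \mathsf e_n^2=O\Big(\frac{\log\log n}n\Big),\quad R_n\sim m\sigma^2\log n.
\end{equation}
For $\delta>0$ and $0\le\alpha<1/2$, define the settling times
\[
 T^{\rm out}\triangleq\sup\{t\ge1:|\eps_t|>\delta t^{-\alpha}\},\qquad
 T^{\rm par}\triangleq\sup\{t\ge1:\mathsf e_t>\delta t^{-\alpha}\},
\]
with $\sup\emptyset=0$. For $\alpha=0$, $T^{\rm out}$ is the last time at which the next output differs from the noise by more than $\delta$.

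\section{Main Results}\label{sec:main}
\subsection{Large deviations of the gain estimate}
Put
\[
 I(\beta)\triangleq\frac{d-1}2\min\{(\beta-1)^2,1\}.
\]
\begin{theorem}\label{thm:ldp}
Under Assumptions~\ref{ass:noise}--\ref{ass:plant}, for every closed $\mathcal K\subset\R$ and every open $\mathcal O\subset\R$,
\[
 \limsup_{n\to\infty}\frac{\log\Prob\{\beta_n\in\mathcal K\}}{\log n}\le-\inf_{\mathcal K}I,\qquad
 \liminf_{n\to\infty}\frac{\log\Prob\{\beta_n\in\mathcal O\}}{\log n}\ge-\inf_{\mathcal O}I.
\]
\end{theorem}
\begin{corollary}\label{cor:sign}
Under the same assumptions, for every $a>0$,
\[
 \Prob\{b_1\bhat_{1,n}<0\}=n^{-(d-1)/2+o(1)},\qquad
 \Prob\Big\{\sup_{t\ge n}|\beta_t-1|>a\Big\}=n^{-I(1+a)+o(1)}.
\]
\end{corollary}
Both statements are proved in Section~\ref{sec:lower}.
\begin{remark}
The rate function is bounded and not convex. It is quadratic on $0<\beta<2$, the interval familiar from the local analysis of the STR with a fixed incorrect gain~\cite{ABLW77}, and constant elsewhere. In terms of $s=1/\beta$ it equals $\frac m2(1-1/s)^2$ for $s\ge1/2$ and $\frac m2$ for $s\le1/2$. Extrapolating the normal limit in~\cite[Theorem~3.10]{Liu26} would give $\frac m2(s-1)^2$, which is correct only at $s=0$ and $s=1$.
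\end{remark}

\subsection{Settling times}
\begin{theorem}\label{thm:settle}
Under Assumptions~\ref{ass:noise}--\ref{ass:plant}, let $\delta>0$ and $0\le\alpha<1/2$, and let $T$ be $T^{\rm out}$ or $T^{\rm par}$. Then
\[
 \Prob\{T\ge n\}=n^{-(d-1)/2+o(1)}.
\]
Consequently, $\E T^\gamma$ is finite for $0<\gamma<(d-1)/2$ and infinite for $\gamma>(d-1)/2$.
\end{theorem}
The proof is completed in Section~\ref{sec:burst}.
\begin{remark}
The exponent does not depend on $\delta$ or $\alpha$. On this scale, a large burst after time $n$ is as likely as a violation of the bound $t^{-0.49}$. For the plant $y_{n+1}=-a_1y_n+b_1u_n+w_{n+1}$ the tail is $n^{-1/2+o(1)}$, so $\E T=\infty$. The heavy tail is due to estimating the gain; see Remark~\ref{rem:known}.
\end{remark}

\section{LS Identities and A Priori Estimates}\label{sec:prelim}
Assumptions~\ref{ass:noise}--\ref{ass:plant} hold from now on. Dividing all signals by $\sigma$ and multiplying $P_0$ by $\sigma^2$ reduces the problem to $\sigma=1$.

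\subsection{State equation and LS identities}
Obtain $x_t\in\R^m$ from $\ph_t$ by deleting $u_t$, and let $e_1$ be the first coordinate vector. Solving $\eps_t=\theta^T\ph_t$ for $u_t$ gives
\begin{equation}\label{eq:state}
 x_{t+1}=Fx_t+e_1y_{t+1}+g\eps_t
\end{equation}
for a constant matrix $F$ and vector $g$. The first row of $F$ is zero. Its nonzero eigenvalues are the reciprocals of the zeros of $B$, so $F$ is stable. Put
\[
 z_0\triangleq0,\qquad z_{t+1}\triangleq Fz_t+e_1w_{t+1},\qquad
 \Omega\triangleq\sum_{j\ge0}F^je_1(F^je_1)^T.
\]
A null vector of $\Omega$ gives polynomials with $v_yB+v_u(A-1)=0$, $\deg v_y<p$ and $\deg v_u<q-1$. Assumption~\ref{ass:plant} makes both zero, so $\Omega>0$. Stability of $F$ also gives
\begin{equation}\label{eq:xz}
 \sum_{t=i}^{j}\norm{x_t-z_t}^2\le C(\norm{x_i-z_i}^2+R_j-R_i).
\end{equation}

We use the regressor $\psi_t\triangleq(\eps_t,x_t^T)^T$, an invertible linear image of $\ph_t$. In these coordinates the true parameter is $(1,0)$ and the estimate is $(s_t,\ups_t)$, where $\norm{\ups_t}=|b_1s_t|\mathsf e_t$. The control equation becomes $s_t\eps_t+\ups_t^Tx_t=0$. Write the information matrix as
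\[
 M_t=M_0+\sum_{j<t}\psi_j\psi_j^T=\begin{pmatrix}\mu_t&-k_t^TG_t\\-G_tk_t&G_t\end{pmatrix},\qquad \mu_t=\mu_0+R_t.
\]
The following Schur decomposition is adapted from~\cite[Section~4]{Liu26}. Define
\begin{gather*}
 J_t\triangleq\mu_t-\norm{k_t}_{G_t}^2,\quad \xi_t\triangleq\eps_t+k_t^Tx_t,\quad
 \rho_t\triangleq\ups_t-s_tk_t,\quad f_t\triangleq\rho_t^Tx_t,\\
 h_t\triangleq\psi_t^TM_t^{-1}\psi_t,\quad \lambda_t\triangleq x_t^TG_t^{-1}x_t,\quad
 \ell_t\triangleq\log(\det M_t/\det M_0),\\
 N_t\triangleq\norm{(s_t,\ups_t)}_{M_t}^2,\quad V_t\triangleq\norm{(s_t-1,\ups_t)}_{M_t}^2,\quad U_t\triangleq\norm{\rho_t}_{G_t}^2.
\end{gather*}
\begin{lemma}\label{lem:id}
With $c_t\triangleq\xi_t/\{J_t(1+h_t)\}$,
\begin{gather}
 N_t=s_t^2J_t+U_t,\qquad V_t=(s_t-1)^2J_t+\norm{\rho_t+k_t}_{G_t}^2,\label{eq:NV}\\
 s_t\xi_t=-f_t,\quad h_t=\lambda_t+\frac{\xi_t^2}{J_t},\quad
 \Delta J_t=\frac{\xi_t^2}{1+\lambda_t},\quad \Delta s_t=c_ty_{t+1},\label{eq:s}\\
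 \Delta(G_t\rho_t)=x_ty_{t+1},\quad \Delta\rho_t=G_{t+1}^{-1}x_t(y_{t+1}-f_t),\quad
 \Delta k_t=-G_{t+1}^{-1}x_t\xi_t,\label{eq:rho}\\
 \Delta N_t=\frac{h_ty_{t+1}^2}{1+h_t},\quad
 \Delta V_t=w_{t+1}^2-\frac{y_{t+1}^2}{1+h_t},\quad
 \Delta U_t=y_{t+1}^2-\frac{(y_{t+1}-f_t)^2}{1+\lambda_t}.\label{eq:energy}
\end{gather}
\end{lemma}
\begin{proof}
Completing the square gives
\[
 \norm{(\alpha,v)}_{M_t}^2=J_t\alpha^2+\norm{v-\alpha k_t}_{G_t}^2,\qquad
 M_t^{-1}=\operatorname{diag}(0,G_t^{-1})+J_t^{-1}\tbinom1{k_t}\tbinom1{k_t}^T.
\]
Together with~\eqref{eq:str} and $\det M_t=J_t\det G_t$, these yield~\eqref{eq:NV} and~\eqref{eq:s}. The lower block of the normal equation shows that $\rho_t$ is the LS estimate for the regression of $y_{t+1}$ on $x_t$. Similarly, $-k_t$ is the estimate for the response $\eps_t$. This gives~\eqref{eq:rho}.

In any LS recursion with response $Y$, prediction $\widehat Y$ and leverage $h$, the squared norm of the estimate in the information metric increases by $Y^2-(Y-\widehat Y)^2/(1+h)$; compare~\cite{LW82}. Apply this with $(Y,\widehat Y)$ equal to $(y_{t+1},0)$, $(w_{t+1},-\eps_t)$ and $(y_{t+1},f_t)$.
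\end{proof}
The monotonicity of $N_t$ is the LS analogue of a property found by Becker, Kumar and Wei~\cite{BKW85} for the gradient algorithm. We will often use $J_t\ge J_0>0$, $N_t\ge N_0>0$, $N_t\le2V_t+2\mu_t$ and $f_t^2\le U_t\lambda_t$.

\subsection{Gaussian estimates}
\begin{lemma}\label{lem:gauss}
The process
\[
 \mathcal S_t\triangleq\exp\Big\{\frac{V_t}8+\frac1{16}\sum_{j<t}\frac{\eps_j^2}{1+h_j}-\frac{\ell_t}2\Big\}
\]
is a supermartingale. The following hold w.o.p.\ for all $0\le i\le j\le4n$.
\begin{enumerate}
\item $w_{j+1}^2\le L$, $\norm{z_j}^2\le CL$ and $V_j+\sum_{t<j}\eps_t^2/(1+h_t)\le C(\ell_j+L)$.
\item If $D\ge L+\sum_{i\le t<j}\norm{x_t-z_t}^2$, then
\[
 \Big\|\sum_{i\le t<j}x_tx_t^T-(j-i)\Omega\Big\|\le C\big(\sqrt{(j-i)D}+D\big).
\]
\item Let $\chi_t$ be either $h_t/(1+h_t)$ or $\lambda_t/(1+\lambda_t)$. If $R_j+\ell_j=O(L)$ and $\chi_t\le L^{-2}$ on $[i,j)$, then
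\[
 \sum_{i\le t<j}\chi_ty_{t+1}^2=-\sum_{i\le t<j}\log(1-\chi_t)+O(1).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\chi=h_t/(1+h_t)$. By~\eqref{eq:energy} and Gaussian integration,
\[
 \E\Big[\frac{\mathcal S_{t+1}}{\mathcal S_t}\Bigm|\F_t\Big]
 =\Big(\frac{1-\chi}{1-\chi/4}\Big)^{1/2}
 \exp\Big\{\frac{\eps_t^2(1-\chi)^2}{32(1-\chi/4)}-\frac{\eps_t^2(1-\chi)}{16}\Big\}\le1.
\]
Ville's inequality and Gaussian tails give (i).

For a fixed vector $v$, $\sum_{i\le t<j}(v^Tz_t)^2$ is a Gaussian quadratic form with bounded operator norm and mean $(j-i)v^T\Omega v+O(1)$. Its deviation is at most $C(\sqrt{(j-i)L}+L)$ with probability at least $1-2e^{-L}$~\cite[Lemma~1]{LM00}. Polarization, a union bound and the Cauchy--Schwarz inequality give (ii).

For (iii), use $\E e^{b(w^2-1)}\le e^{2b^2}$ for $|b|\le1/4$, with $b=\pm L\chi_t\mathbf 1\{\chi_t\le L^{-2}\}$. This gives w.o.p.
\[
 \Big|\sum\chi_t(w_{t+1}^2-1)\Big|\le1+2L^{-1}\sum\chi_t
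\]
on the intervals in question. There $\sum\chi_t\le\ell_j=O(L)$, while $\sum\chi_t\eps_t^2$ and $\sum\chi_t^2$ are $O(1/L)$. The cross term is $O(1)$ by the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Bounds when the gain estimate is wrong}
The next lemma varies the argument of Guo and Chen~\cite{GC91}, with a determinant in place of their trace.
\begin{lemma}\label{lem:contract}
There is $\gamma<1$ with the following property. Suppose that $\Lambda\ge L$ and that $w_{t+1}^2\le L$ and $\eps_t^2\le\Lambda\min\{1+\norm{x_t}^2,1+h_t\}$ for $i\le t<j$. Then
\[
 \norm{x_t}^2\le e^{C(\log\Lambda)^2}(1+\gamma^{t-i}\norm{x_i}^2),\qquad i\le t\le j.
\]
\end{lemma}
\begin{proof}
Call $t$ exceptional if $h_t>1+\Lambda^{-3}\norm{\psi_t}^2$, and put $\Xi_t\triangleq M_t^{-1}+\Lambda^{-3}I$. The determinant lemma and the Cauchy--Schwarz inequality give
\[
 \frac{\det\Xi_{t+1}}{\det\Xi_t}=1-\frac{\norm{M_t^{-1}\psi_t}^2_{\Xi_t^{-1}}}{1+h_t}
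 \le1-\frac{h_t^2}{(1+h_t)(h_t+\Lambda^{-3}\norm{\psi_t}^2)}.
\]
This is at most $3/4$ at exceptional times. Since $\Xi_t\succeq\Lambda^{-3}I$, there are at most $C\log\Lambda$ such times.

At other times, $\norm{\psi_t}^2\le2\Lambda(1+\norm{x_t}^2)$ implies $\eps_t^2\le2\Lambda+2(1+\norm{x_t}^2)/\Lambda$. Choose a norm $|\cdot|$ in which $F$ is a strict contraction. By~\eqref{eq:state}, $|x_{t+1}|\le\gamma_1|x_t|+C\sqrt\Lambda$ at these times, for a fixed $\gamma_1<1$. At exceptional times, $|x_{t+1}|\le C\sqrt\Lambda(1+|x_t|)$. Iteration proves the claim.
\end{proof}

Guo~\cite[Lemma~7.1]{Guo95} observed that a wrong gain estimate bounds all earlier inputs. We need a finite-time form of this fact.
\begin{lemma}\label{lem:apriori}
Fix $a>0$. There is $H=\exp\{C(\log L)^2\}$ such that, w.o.p., every $t\le4n$ with $|s_t-1|\ge a$ has the following properties.
\begin{enumerate}
\item $\ell_t+\max_{j\le t}V_j\le CL$. The quantities $R_j,N_j,\norm{x_j}^2$ for $j\le t$, and $\xi_j^2,f_j^2,y_{j+1}^2$ for $j<t$, are at most $H$.
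\item If $t\ge\sqrt n$, then $R_j+N_j+\norm{x_j}^2\le CL$ for $j\le t$, and $\norm{G_j-j\Omega}\le C\sqrt{jL}$ for $L^4\le j\le t$.
\end{enumerate}
\end{lemma}
\begin{proof}
Work on the event in Lemma~\ref{lem:gauss} and put $\Lambda\triangleq C(\ell_t+L)$. By~\eqref{eq:NV},
\begin{equation}\label{eq:Jt}
 \norm{(1,k_t)}_{M_0}^2+\sum_{j<t}(\eps_j+k_t^Tx_j)^2=J_t\le V_t/a^2.
\end{equation}
For a suitable $C$ it follows that $\eps_j^2\le\Lambda(1+\norm{x_j}^2)$ for $j<t$. Also $\eps_j^2\le\Lambda(1+h_j)$ by Lemma~\ref{lem:gauss}(i). Lemma~\ref{lem:contract} bounds $\norm{x_t}^2$ and all earlier $\norm{\psi_j}^2$ by $e^{C(\log\Lambda)^2}$. Hence $\ell_t\le C\tau+C(\log\Lambda)^2$, which forces $\Lambda\le CL$. Next, $R_t\le\Lambda\max_{j<t}(1+h_j)$. The other quantities in (i) are bounded by polynomials in those already estimated, since $\norm{k_j}^2\le C\mu_j$ and $\norm{\rho_j}^2\le CN_j$.

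If $t\ge\sqrt n$, then~\eqref{eq:xz} and Lemma~\ref{lem:gauss}(ii) give $G_t\asymp tI$. Thus $\norm{k_t}^2\le CH/t$. By~\eqref{eq:Jt},
\[
 R_t=\sum_{j<t}\frac{\eps_j^2}{1+h_j}+\sum_{j<t}\frac{h_j\eps_j^2}{1+h_j}
 \le CL+2J_t+2\norm{k_t}^2H\ell_t\le CL.
\]
The rest of (ii) follows from~\eqref{eq:xz} and Lemma~\ref{lem:gauss}.
\end{proof}

\section{Upper Bounds}\label{sec:upper}
\subsection{The gain estimate}
\begin{lemma}\label{lem:upper}
For $0<a\le1$,
\[
 \Prob\Big\{\max_{n\le t\le4n}|\beta_t-1|\ge a\Big\}\le\exp\Big\{-\frac{ma^2}2\tau+C\tau^{3/4}\Big\}.
\]
\end{lemma}
\begin{proof}
Suppose $|\beta_{t_*}-1|\ge a$ for some $t_*\in[n,4n]$. Then $|s_{t_*}-1|\ge a/2$, so we may use Lemma~\ref{lem:apriori}(ii) up to $t_*$.

We first find a time at which $U$ is small. For $L^4\le2^i\le n$, put
\[
 X_i\triangleq2^{-i/2}G_{2^i}\rho_{2^i},\qquad
 \zeta_i\triangleq2^{-i/2}\sum_{2^i\le t<2^{i+1}}x_tw_{t+1}.
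\]
Then $\norm{X_i}^2\asymp U_{2^i}\le CL$. For $2^{i+1}\le n$, \eqref{eq:rho} gives
\[
 \sqrt2\,\norm{X_{i+1}}\le\norm{X_i}+\norm{\zeta_i}+C(R_{2^{i+1}}-R_{2^i})^{1/2}.
\]
Delete the terms of $\zeta_i$ once the sum of $\norm{x_t}^2$ over its block exceeds $2^{i+1}\tr\Omega$. No term is deleted on the paths under consideration. The modified vector is conditionally sub-Gaussian, so $\E[e^{c\norm{\zeta_i}^2}\mid\F_{2^i}]\le2$. There are $O(\tau)$ blocks, and therefore $\sum\norm{\zeta_i}^2\le L$ w.o.p. Squaring and summing the recursion gives $\sum_iU_{2^i}\le CL$.

Let $\mathcal G$ consist of the $\lceil\tau^{3/4}\rceil$ largest powers of two not exceeding $n$. Some $j\in\mathcal G$ has $U_j\le C\tau^{1/2}$. Let $\vs\le t_*$ be the first $t\ge j$ with $|\beta_t-1|\ge a$. By~\eqref{eq:NV},
\begin{equation}\label{eq:hit}
 V_\vs+U_\vs\ge a^2N_\vs\ge a^2N_j.
\end{equation}
On $[L^4,j)$ we have $\lambda_t\le CL/t$. On $[j,\vs)$ we have $s_t>1/2$, so $h_t\le\lambda_t(1+4U_t/J_0)\le CL^2/t$. Now apply Lemma~\ref{lem:gauss}(iii), using $h_t\ge\lambda_t$ on the first interval. Since $J_\vs\le CL$ and $\log j=\tau-O(\tau^{3/4})$,
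\begin{equation}\label{eq:Nbounds}
 N_j\ge m\tau-C\tau^{3/4},\qquad
 N_\vs-N_j+\log\frac{\det G_\vs}{\det G_j}\le C\tau^{3/4}.
\end{equation}

We use two likelihood ratios. The first is a mixture in the sense of Robbins and Siegmund~\cite{RS70},
\[
 W_j\triangleq\int\exp\Big\{\sum_{t<j}\big(\vartheta^T\psi_tw_{t+1}-\tfrac12(\vartheta^T\psi_t)^2\big)\Big\}\,\Pi_j(d\vartheta).
\]
Here $\Pi_j$ is uniform on $\{(\alpha,v):|\alpha|\le L,\ \norm v\le L^2/\sqrt j\}$, and $\E W_j=1$. By the normal equation, the exponent is at least
\[
 \tfrac12\big(V_j-V_0-\norm{\vartheta-(s_j-1,\ups_j)}_{M_j}^2\big).
\]
By~\eqref{eq:NV}, $|s_j-1|\le C\sqrt L$ and $\norm{\ups_j}\le CL/\sqrt j$. Restrict the integral to $|\alpha-s_j+1|\le L^{-1/2}$ and $\norm{v-\ups_j}\le j^{-1/2}$. This gives $W_j\ge L^{-C}e^{V_j/2}$.

The second is $\mathcal L_t\triangleq(\det G_t)^{-1/2}e^{(V_t+U_t-N_t)/2}$. By~\eqref{eq:energy}, $\mathcal L_{t+1}/\mathcal L_t$ is the ratio of the $\mathcal N(f_t,1+\lambda_t)$ and $\mathcal N(\eps_t,1)$ densities at $y_{t+1}$. Thus, for each fixed $j$, the process $W_j\mathcal L_t/\mathcal L_j$, $t\ge j$, is a positive martingale with mean one. By~\eqref{eq:hit} and~\eqref{eq:Nbounds},
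\[
 2\log(W_j\mathcal L_\vs/\mathcal L_j)\ge V_\vs+U_\vs-C\tau^{3/4}\ge ma^2\tau-C\tau^{3/4}.
\]
Ville's inequality and a union bound over $\mathcal G$ finish the proof.
\end{proof}

\subsection{The tracking residual}
Let $H$ be given by Lemma~\ref{lem:apriori} with $a=1/2$. We may assume $H\ge L$, and $H=n^{o(1)}$.
\begin{lemma}\label{lem:tiny}
W.o.p., $\min_{t\le4n}|s_t|\ge\exp(-H^{20})$.
\end{lemma}
\begin{proof}
Given $\F_j$, $s_{j+1}$ is Gaussian with variance $c_j^2$. Hence w.o.p.\ $|s_{j+1}|\ge e^{-L}|c_j|$ for all $j<4n$. Suppose $|s_t|<\exp(-H^{20})$. Then Lemma~\ref{lem:apriori}(i) applies, and~\eqref{eq:s} gives $|s_j|\le e^{2L}|s_{j+1}|$ for $j<t$. Since $s_0\ne0$ is fixed, $t\ge H^{18}$.

On the window $t-H^2\le j<t$ we have $|s_j|\le\exp(-H^{19})$, so $f_j^2=s_j^2\xi_j^2\le n^{-2}$. Lemma~\ref{lem:gauss}(ii) gives $G_j\asymp tI$ there and at $t$. It also shows that the sum of $x_jx_j^T$ over the window is at least $cH^2I$. By~\eqref{eq:rho}, $\norm{\rho_t-\rho_j}\le CH^3/t$. Finally, $U_t=N_t-s_t^2J_t\ge N_0/2$, so $\norm{\rho_t}^2\ge c/t$. Therefore
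\[
 cH^2/t\le\sum_j(\rho_t^Tx_j)^2\le CH^2(H^7/t^2+n^{-2}).
\]
This is impossible for $H^{18}\le t\le4n$.
\end{proof}

\begin{lemma}\label{lem:quiet}
W.o.p., if $s_t>1/2$ for all $n/4\le t<4n$, then
\[
 \max_{n\le t\le2n}(\eps_t^2+\mathsf e_t^2)\le n^{-1+o(1)},
\]
where the $o(1)$ is deterministic.
\end{lemma}
\begin{proof}
Let $t_0<n/4$ be the last time before $4n$ with $s_t\le1/2$, or $t_0=-1$ if there is none. Lemmas~\ref{lem:apriori} and~\ref{lem:tiny} and the control equation give $\log(1+\norm{\psi_t}^2)\le CH^{20}$ for $t\le t_0$. The same bound holds for $\log(1+\norm{x_{t_0+1}}^2)$.

Put $\Lambda\triangleq C(\ell_{4n}+L)$. For $t_0<t<4n$ we have $\eps_t^2\le4\norm{\ups_t}^2\norm{x_t}^2\le\Lambda\norm{x_t}^2$. Lemma~\ref{lem:contract} therefore gives $\ell_{4n}\le CH^{20}+C(\log\Lambda)^2$, so $\Lambda\le CH^{20}$. The same lemma now gives $\norm{\psi_t}^2\le n^{o(1)}$ on $[n/2,2n]$. By Lemma~\ref{lem:gauss}(i), the sum of $\eps_t^2$ over this interval is at most $n^{o(1)}$. For $n\le t\le2n$, Lemma~\ref{lem:gauss}(ii) yields
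\[
 cn\norm{\ups_t}^2\le\sum_{n/2\le j<n}(\ups_t^Tx_j)^2\le2V_t+2(s_t-1)^2\sum_{n/2\le j<n}\eps_j^2\le n^{o(1)}.
\]
Both bounds follow because $s_t>1/2$.
\end{proof}
\begin{remark}\label{rem:known}
If $b_1$ is known and only the other coefficients are estimated, then $s_t\equiv1$ and $\eps_t=-\ups_t^Tx_t$. Lemmas~\ref{lem:gauss}(i)--(ii), \ref{lem:contract} and~\ref{lem:quiet} have the same proofs, with $x_t,G_t$ replacing $\psi_t,M_t$ and with $t_0=-1$. Thus $\Prob\{T\ge n\}=O(n^{-K})$ for every $K$ in that case.
\end{remark}

\section{Lower Bounds for the Gain Estimate}\label{sec:lower}
Let $\Q$ be a law under which $y_{t+1}=\eps_t+\mathsf d_t+\widetilde w_{t+1}$, where $\mathsf d_t$ is $\F_t$-measurable and the $\widetilde w_t$ are independent standard normal variables. On $\F_n$,
\[
 \log\frac{d\Q}{d\Prob}=\sum_{t<n}\big(\mathsf d_t\widetilde w_{t+1}+\tfrac12\mathsf d_t^2\big).
\]
If $\tau^{-1}\sum_{t<n}\mathsf d_t^2\to K$ in $\Q$-probability, the martingale term is $o(\tau)$ in $\Q$-probability. Consequently, for $\mathcal A_n\in\F_n$,
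\begin{equation}\label{eq:tilt}
 \Q(\mathcal A_n)\to1\quad\Longrightarrow\quad\Prob(\mathcal A_n)\ge n^{-K/2-o(1)}.
\end{equation}
The law $\Q$ may depend on $n$.

\subsection{Rescaling the plant}
Fix $S\ne0$ and take $y_{t+1}=S\eps_t+\widetilde w_{t+1}$. This is the plant with parameter $S\theta$, which satisfies Assumption~\ref{ass:plant}. By~\eqref{eq:liu}, $\Q$-almost surely
\[
 s_n\to S,\qquad R_n\sim m\tau/S^2,\qquad \norm{\ups_n}^2=O(\log\tau/n).
\]
Here $\mathsf d_t=(S-1)\eps_t$. Hence~\eqref{eq:tilt} gives, for every $\eta>0$,
\begin{equation}\label{eq:parabola}
 \Prob\{|s_n-S|<\eta\}\ge n^{-\frac m2(1-1/S)^2-o(1)}.
\end{equation}
We record some further limits under $\Q$. Lemma~\ref{lem:gauss}(ii) gives $G_n/n\to\Omega$. Summation by parts gives
\[
 G_nk_n=G_0k_0+\sum_{t<n}x_tx_t^T\ups_t/s_t=O(\sqrt{n\log\tau}).
\]
Therefore
\begin{equation}\label{eq:phase1}
 \norm{k_n}+\norm{\rho_n}=o(\omega),\qquad J_n\sim m\tau/S^2,\qquad N_n\sim m\tau.
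\end{equation}

\subsection{The constant part of the rate function}
As $|S|\to\infty$, the exponent in~\eqref{eq:parabola} tends to $m/2$ and $J_n/\tau$ becomes small. From such a state the estimate can be moved to any smaller value of the same sign at little further cost.
\begin{lemma}\label{lem:steer}
Fix $s'\ne0$, $\eta>0$ and $v\in\R^m$ with $v^T\Omega v=1$. The event
\[
 \mathcal A_n\triangleq\{|s_n-s'|<\eta,\ \norm{\rho_n/\omega-v}<\eta,\ V_n<\eta\tau\}
\]
has probability at least $n^{-m/2-o(1)}$.
\end{lemma}
\begin{proof}
Take $S$ with the sign of $s'$ and with $|S|$ large. Put $t_0\triangleq|S|^{-3}$ and $n_0\triangleq\lceil t_0n\rceil$. Let $\phi\in C^1[t_0,1]$ satisfy $\phi(t_0)=0$ and $t\phi(t)^2<1$, and put $\Phi\triangleq(t\phi)'$. Define $\Q$ by
\[
 y_{j+1}-\widetilde w_{j+1}=\begin{cases}S\eps_j,&j<n_0,\\ \omega\Phi(j/n)v^Tx_j,&n_0\le j<n.\end{cases}
\]
For $t\in[t_0,1]$, set
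\[
 \mathsf J(t)\triangleq S^{-2}\exp\int_{t_0}^t\frac{\phi(u)^2\,du}{1-u\phi(u)^2},\quad
 \mathsf s(t)\triangleq\operatorname{sgn}(S)\sqrt{\frac{1-t\phi(t)^2}{\mathsf J(t)}},\quad
 \mathsf k(t)\triangleq\int_{t_0}^t\frac{\phi(u)\,du}{u\,\mathsf s(u)}.
\]

\emph{Step 1: limits under $\Q$.} We claim that, in probability and uniformly for $t=j/n\in[t_0,1]$,
\begin{equation}\label{eq:fluid}
 \Big(\frac{\rho_j}\omega,\frac{J_j}{m\tau},s_j,\frac{k_j}\omega\Big)-\big(\phi v,\mathsf J,\mathsf s,\mathsf kv\big)(t)\longrightarrow0.
\end{equation}
At $j=n_0$ this is~\eqref{eq:phase1}. Stop at the first $j\ge n_0$ at which one of the four differences exceeds $\frac12\min_t|\mathsf s(t)|$ in norm. Before stopping, $\eps_j=-(k_j+\rho_j/s_j)^Tx_j=O(\omega\norm{x_j})$, so
\[
 x_{j+1}=(F+O(\omega))x_j+e_1\widetilde w_{j+1}.
\]
With probability tending to one, $\norm{x_j}^2=O(L)$ up to the stopping time, and Lemma~\ref{lem:gauss}(ii) applies with noise $\widetilde w$ and $D=O(L^2)$. Thus $G_j=j\Omega+o(n)$ uniformly. In sums with continuous weights we may therefore replace $x_jx_j^T$ by $\Omega$.

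The following limits hold up to and including the stopping time. By~\eqref{eq:rho}, $G_j\rho_j=n\omega\,t\phi(t)\Omega v+o(n\omega)$, because the noise sum is of order $\sqrt n$. This gives the limit of $\rho_j$, and $U_j/(m\tau)\to t\phi^2$. Since $J_j\ge c\tau$, we have $h_j\le C\norm{x_j}^2/n$. Hence $N_j-N_{n_0}$ is bounded in probability and $N_j/(m\tau)\to1$. By~\eqref{eq:NV} and~\eqref{eq:s},
\[
 \Delta\log J_j=\log\Big(1+\frac{f_j^2}{(1+\lambda_j)(N_j-U_j)}\Big).
\]
Summing gives the limit of $J_j$. The limit of $s_j$ follows from $s_j^2=(N_j-U_j)/J_j$ and $\Delta s_j=o(1)$. Finally, $\Delta k_j=G_{j+1}^{-1}x_jx_j^T\rho_j/s_j$ gives the limit of $k_j$. Hence stopping occurs with probability tending to zero, and~\eqref{eq:fluid} follows. It implies
\begin{align}
 \frac1{m\tau}\sum_{j<n}\mathsf d_j^2&\to\Big(1-\frac1S\Big)^2+\int_{t_0}^1\Big(\Phi+\mathsf k+\frac\phi{\mathsf s}\Big)^2dt,\label{eq:cost}\\
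 \frac{V_n}{m\tau}&\to\mathsf J(1)(\mathsf s(1)-1)^2+(\phi(1)+\mathsf k(1))^2.\label{eq:Vlim}
\end{align}

\emph{Step 2: choice of $\phi$.} In this step the implied constants do not depend on $S$. Choose $\phi_0\in C^1[1,2]$ with
\[
 \phi_0(1)=0,\quad\phi_0(2)=1,\quad\phi_0'(2)=0,\quad\int_1^2\phi_0(u)\frac{du}u=-S,\quad|\phi_0|+|\phi_0'|=O(|S|).
\]
For $0\le b<1$, let $\phi(t)=b\phi_0(t/t_0)$ on $[t_0,2t_0]$ and $\phi(t)=b$ on $[2t_0,1]$.

On the first interval, $t\phi^2=O(1/|S|)$ and $\mathsf s=S(1+O(1/|S|))$. Therefore $\mathsf k=O(1)$ there and $\mathsf k(2t_0)=-b+O(1/|S|)$. This interval contributes $O(S^2t_0)=O(1/|S|)$ to the integral in~\eqref{eq:cost}.

On the second interval, $\mathsf J(t)$ is proportional to $(1-b^2t)^{-1}$. Thus $\mathsf s(t)=S_1(1-b^2t)$, where $S_1=S(1+O(1/|S|))$ is continuous in $b$. Choose $b$ so that $\mathsf s(1)=s'$. Then $1-b^2\asymp1/|S|$ and $\mathsf J(1)=O(1/|S|)$. On this interval,
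\[
 |\Phi+\mathsf k|=|b+\mathsf k|\le\frac C{|S|}\Big(1+\int_{2t_0}^1\frac{dt}{t(1-b^2t)}\Big)=O\Big(\frac{\log|S|}{|S|}\Big).
\]
Also $\int\phi^2/\mathsf s^2\,dt\le\mathsf J(1)$, because $\mathsf J'=\phi^2/\mathsf s^2$.

The limits in~\eqref{eq:cost} and~\eqref{eq:Vlim} are therefore $1+O(1/|S|)$ and $O(1/|S|)$. For large $|S|$ we obtain $\Q(\mathcal A_n)\to1$. Apply~\eqref{eq:tilt} and let $|S|\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ldp} and Corollary~\ref{cor:sign}]
For a closed set $\mathcal K$ not containing $1$, use Lemma~\ref{lem:upper} with $a=\min\{1,\operatorname{dist}(1,\mathcal K)\}$. If $1\in\mathcal K$, there is nothing to prove. By~\eqref{eq:parabola} and Lemma~\ref{lem:steer}, every neighborhood of a point $\beta\ne0$ has probability at least $n^{-I(\beta)-o(1)}$. Continuity of $I$ gives the bound for open sets.

The first formula of the corollary and the lower bound in the second follow from the theorem. For the remaining upper bound, sum Lemma~\ref{lem:upper} over the intervals $[4^in,4^{i+1}n]$.
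\end{proof}

\section{Late Bursts}\label{sec:burst}
Put $r\triangleq L^2n^{-1/4}$. Let $\vs$ be the first $t\ge n$ with $s_t\ge-4r$.

\subsection{Approaching zero}
\begin{lemma}\label{lem:entry}
There is an event $\mathcal B_n\in\F_\vs$ with $\Prob(\mathcal B_n)\ge n^{-m/2-o(1)}$ on which
\begin{gather*}
 \vs\le2n,\quad \tfrac72r\le|s_\vs|\le4r,\quad R_\vs+\norm{x_\vs}^2\le CL,\quad G_\vs\asymp nI,\\
 \norm{\rho_\vs}\le C\omega,\quad \rho_\vs^Te_1\ge c\omega,\quad \rho_\vs^TFe_1\ge c\omega\norm{Fe_1}.
\end{gather*}
\end{lemma}
\begin{proof}
Use Lemma~\ref{lem:steer} with $s'=-1$, small $\eta$, and $v$ a positive multiple of $e_1+Fe_1$. Note that $e_1^TFe_1=0$. Discard the exceptional events of Lemmas~\ref{lem:gauss} and~\ref{lem:apriori}, the latter with $a=1$. The constants below do not depend on $\eta$.

For $n\le t<\vs\wedge2n$, Lemma~\ref{lem:apriori}(ii) gives $|f_t|\le CLn^{-1/2}$. By~\eqref{eq:s}, $\xi_t$, $\eps_t$ and $h_t$ are $o(1)$, and $|s_t\Delta s_t|\le r^2/2$. Hence $|\Delta s_t|\le r/8$. The estimate is therefore still negative at $\vs\wedge2n$, and Lemma~\ref{lem:apriori}(ii) applies up to that time. In particular, $\ell_t-\ell_n\le C\log L$.

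Given $\F_n$, with probability $1-o(1)$ we have $\sup_{t\ge n}\mathcal S_t/\mathcal S_n\le L$. With conditional probability $1-o(1)$, the partial sums of $x_tw_{t+1}$ from time $n$ are also at most $\sqrt n\,\tau^{1/4}$ in norm until $\sum\norm{x_t}^2$ exceeds $2n\tr\Omega$. These are Ville's and Doob's inequalities. On these events and $\mathcal A_n$, \eqref{eq:rho} gives, for $n\le t\le\vs\wedge2n$,
\[
 V_t+R_t-R_n\le C\eta\tau,\qquad \rho_t=\omega\{(n/t)v+O(\sqrt\eta)\}.
\]
If $\vs>2n$, then $U_{2n}=m\tau(1/2+O(\sqrt\eta))$. But $s_{2n}<0$, so~\eqref{eq:NV} gives
\[
 U_{2n}\ge N_{2n}-V_{2n}\ge U_n-V_{2n}\ge m\tau(1-C\eta).
\]
This is a contradiction for small $\eta$. Thus all the listed properties hold, and we let $\mathcal B_n$ be the event that they define.
\end{proof}

\subsection{Returns to zero}
Write $X\lessapprox Y$ for $X\le L^CY$.
\begin{lemma}\label{lem:burst}
Fix $0<\kappa<1/100$. On $\mathcal B_n$,
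\[
 \Prob\{|\eps_t|\ge n^\kappa\text{ and }\norm{x_t}^2\le CL\text{ for some }t\in[n,3n]\mid\F_\vs\}\ge cn^{-18\kappa}.
\]
\end{lemma}
\begin{proof}
Condition on $\F_\vs$ throughout. Let $\Theta$ be the first $t\ge\vs$ at which
\begin{equation}\label{eq:stop}
 t-\vs\ge n^{1-\kappa},\quad\text{or}\quad\sum_{j=\vs}^t\xi_j^2>n^{-\kappa},\quad\text{or}\quad\norm{\rho_t-\rho_\vs}>n^{-1/2}.
\end{equation}
Let $\Q$ be the law under which the outputs after time $\vs$ are independent standard normal variables conditioned on $y^2\le L$. Expectations below are under $\Q$. By~\eqref{eq:s}, the stopped process $s_t$ is a martingale with conditionally symmetric increments.

\emph{Step 1: bounds up to $\Theta$.} Induction using~\eqref{eq:state}, \eqref{eq:s} and~\eqref{eq:rho} gives, for $\vs\le t\le\Theta$,
\begin{gather*}
 \norm{x_t}^2+J_t+n\norm{k_t}^2\le CL,\qquad G_t\asymp nI,\qquad |f_t|\le CLn^{-1/2},\\
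 \rho_t^Te_1\asymp\omega,\qquad \rho_t^TFe_1\ge0.
\end{gather*}
For $t<\Theta$, it follows that
\begin{equation}\label{eq:step}
 h_t\le1,\qquad |\Delta s_t|\le\min\Big\{1,\frac{r^2}{2|s_t|}\Big\},\qquad
 \frac{|f_t|}{|s_t|}\lessapprox|c_t|\le C\frac{|f_t|}{|s_t|}.
\end{equation}
The martingale part of $\rho_\Theta-\rho_\vs$ has variance $O(Ln^{-1-\kappa})$, and its drift is $o(n^{-1/2})$. Hence the third condition in~\eqref{eq:stop} occurs with probability $o(1)$.

The second moment of the one-step likelihood ratio of $\Q$ to $\Prob$ is at most $(1+e^{-cL})e^{\eps_t^2}$. Since $\sum_{\vs\le t<\Theta}\eps_t^2\le1$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:back}
 \Prob(\mathcal A\mid\F_\vs)\ge c\,\Q(\mathcal A)^2,\qquad\mathcal A\in\F_\Theta.
\end{equation}
It suffices to prove $\Q\{|\eps_\Theta|\ge n^\kappa\}\ge n^{-9\kappa}$.

\emph{Step 2: small values of $f_t$ and $s_t$.} Given $\F_t$ with $t<\Theta$, regard $f_{t+1}$ as a function $f_{t+1}(y)$ of $y=y_{t+1}$. Its derivative on $y^2\le L$ is $\rho_t^Te_1+O(L/n)\asymp\omega$. Since $\omega\sqrt n\to\infty$,
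\begin{equation}\label{eq:ball}
 \Q\{|f_{t+1}|\le\gamma n^{-1/2}\mid\F_t\}\le\gamma/2,\qquad\gamma>0.
\end{equation}
Put
\[
 \nu\triangleq\E\#\{t\in[\vs,\Theta):|s_t|\le4r\}.
\]
By~\eqref{eq:step}, if $r'\ge r$ and $|s_{t+1}|\le r'$, then $|s_t|\le r'+r/2$. Since $|s_\vs|\ge7r/2$, every time with $|s_t|\le2r$ is preceded by a time counted in $\nu$. Thus~\eqref{eq:ball} gives
\begin{equation}\label{eq:smallf}
 \E\#\{t\in[\vs,\Theta]:|s_t|\le2r,\ |f_t|\le\gamma n^{-1/2}\}\le\gamma\nu.
\end{equation}
Let $1/n\le\gamma\le1$. The event $|s_{t+1}|\le\gamma r$ requires $|s_t|\le2r$. By~\eqref{eq:step}, its conditional probability is then $\lessapprox\min\{1,\gamma n^{-1/2}/|f_t|\}$. Sum this bound over dyadic ranges of $|f_t|$, using~\eqref{eq:smallf}. We obtain
\begin{equation}\label{eq:smalls}
 \E\#\{t\in[\vs,\Theta]:|s_t|\le\gamma r\}\lessapprox\gamma\nu.
\end{equation}

\emph{Step 3: there are many visits.} We show that
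\begin{equation}\label{eq:visits}
 \nu\ge n^{1/4-\kappa}.
\end{equation}
Suppose not. Let $\mathcal X\triangleq\{t\in[\vs,\Theta):|\Delta s_t|>|s_t|\}$. By~\eqref{eq:step}, $|s_t|\le r$ on $\mathcal X$. Use the identity $|s+u|+|s-u|=2\max\{|s|,|u|\}$ and symmetry. Then sum~\eqref{eq:step} over dyadic ranges of $|s_t|$ by means of~\eqref{eq:smalls}. This gives
\[
 \E|s_\Theta|\le4r+\E\sum_{t\in\mathcal X}|\Delta s_t|\lessapprox r+r\nu+\nu/n\lessapprox n^{-\kappa}.
\]
By Doob's inequality and~\eqref{eq:smalls}, with probability $1-o(1)$,
\begin{equation}\label{eq:range}
 n^{-1/2+3\kappa/4}<|s_t|<n^{-3\kappa/4},\qquad\vs\le t\le\Theta.
\end{equation}
Let $\Theta'$ be the minimum of $\Theta$ and the first time at which these inequalities fail. By~\eqref{eq:step}, $|s_{\Theta'}|\lessapprox n^{-3\kappa/4}$. Therefore
\[
 \E\sum_{\vs\le t<\Theta'}\xi_t^2\lessapprox\E\sum_{\vs\le t<\Theta'}(\Delta s_t)^2\le\E s_{\Theta'}^2\lessapprox n^{-3\kappa/2}.
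\]
Under~\eqref{eq:range}, also $\xi_\Theta^2=f_\Theta^2/s_\Theta^2\lessapprox n^{-3\kappa/2}$. Hence, with probability $1-o(1)$, stopping is due to the first condition in~\eqref{eq:stop}, and
\[
 \sum_{\vs\le t<\Theta}f_t^2=\sum_{\vs\le t<\Theta}s_t^2\xi_t^2\le n^{-5\kappa/2}.
\]
However, apply~\eqref{eq:ball} with $\gamma=1$ and Azuma's inequality. Except with probability $o(1)$, a run of $n^{1-\kappa}$ steps contains at least $n^{1-\kappa}/4$ values $|f_t|>n^{-1/2}$. Then $\sum f_t^2\ge n^{-\kappa}/4$. This contradiction proves~\eqref{eq:visits}.

\emph{Step 4: many visits belong to $\mathcal X$.} Put $\nu_1\triangleq\E\#\mathcal X$. Let $\Psi(s)\triangleq|s|-s^2/(20r)$ for $|s|\le10r$, and $\Psi(s)\triangleq5r$ otherwise. This function is concave on each half-line. The quantity
\[
 \tfrac12\{\Psi(s+u)+\Psi(s-u)\}-\Psi(s)
\]
is always at most $5r$. It is nonpositive if $|u|\le|s|$, and it equals $-u^2/(20r)$ if $|u|\le|s|\le5r$. Summing along the martingale gives
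\[
 \E\sum_{\vs\le t<\Theta}\mathbf 1\{|s_t|\le5r\}\min\{(\Delta s_t)^2,r^2\}\le Cr^2(1+\nu_1).
\]
If $|s_t|\le5r$ and $|f_t|>n^{-1/2}$, then $r\lessapprox|c_t|$ by~\eqref{eq:step}. The expected number of such $t<\Theta$ is therefore $\lessapprox1+\nu_1$.

After a time $t$ counted in $\nu$, we have $|f_{t+1}|>n^{-1/2}$ with conditional probability at least $1/2$. In that case $t\in\mathcal X$, or $t+1=\Theta$, or $t+1$ is one of the times just counted. Thus $\nu\lessapprox1+\nu_1$, and~\eqref{eq:visits} gives $\nu\lessapprox\nu_1$.

\emph{Step 5: nondegenerate visits.} When $c_t\ne0$, let $y_t^\circ\triangleq-s_t/c_t$. This is the next output that would make $s_{t+1}$ zero. Call $t\in[\vs,\Theta)$ \emph{good} if
\begin{equation}\label{eq:good}
 n^{-\kappa}r\le|s_t|\le r,\qquad|y_t^\circ|\le\sqrt{\kappa\tau},\qquad|f_{t+1}(y_t^\circ)|\ge n^{-1/2-4\kappa}.
\end{equation}
This property is $\F_t$-measurable. We show that few times in $\mathcal X$ fail to be good.

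On $\mathcal X$ we have $|y_t^\circ|<|y_{t+1}|$. Hence the second condition fails at most $Cn^{-\kappa/2}\nu$ times in expectation. By~\eqref{eq:smallf} and~\eqref{eq:smalls}, the expected number of $t\in\mathcal X$ with
\[
 \min\{|s_t|,|s_{t-1}|\}<n^{-\kappa}r\quad\text{or}\quad|f_{t-1}|<n^{-1/2-\kappa}
\]
is $\lessapprox n^{-\kappa}\nu$.

For the remaining times, condition on $\F_{t-1}$ and write $y=y_t$ and $\rho=\rho_{t-1}$. The variables $\xi,\eps$ at $t-1$ and $t$ are $\lessapprox n^{-1/4+\kappa}$ in absolute value, and $h_t\lessapprox n^{-1/2+2\kappa}$. By~\eqref{eq:state} and~\eqref{eq:rho},
\begin{align*}
 f_t&=l_0(y)+O(n^{-2/3}),& l_0(y)&\triangleq\rho^TFx_{t-1}+\rho^Te_1\,y,\\
 f_{t+1}(y_t^\circ)&=l_1(y)+\rho^Te_1\,y_t^\circ+O(n^{-2/3}),& l_1(y)&\triangleq\rho^TF^2x_{t-1}+\rho^TFe_1\,y.
\end{align*}
By~\eqref{eq:s}, $f_ty_t^\circ=J_ts_t^2(1+h_t)$, and $J_t$ is $\F_{t-1}$-measurable. Consequently,
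\[
 f_t\,f_{t+1}(y_t^\circ)=l_0(y)l_1(y)+\rho^Te_1\,J_t(s_{t-1}+c_{t-1}y)^2+O(n^{-9/8}).
\]
The main term is a quadratic in $y$ with leading coefficient
\[
 \rho^Te_1\,(\rho^TFe_1+J_tc_{t-1}^2)\gtrapprox n^{-1-2\kappa}.
\]
Here we used $\rho^TFe_1\ge0$ and $|c_{t-1}|\gtrapprox n^{-1/4-\kappa}$. If the last condition in~\eqref{eq:good} fails, the quadratic is $\lessapprox n^{-1-4\kappa}$ in absolute value. This confines $y$ to a set of length $\lessapprox n^{-\kappa}$. The expected number of such failures is therefore $\lessapprox n^{-\kappa}\nu$.

By Step~4 and~\eqref{eq:visits}, the expected number of good times is $\gtrapprox n^{1/4-\kappa}$.

\emph{Step 6: the burst.} At a good time, $|c_t|\lessapprox n^{-1/4+\kappa}$. The event
\[
 |y_{t+1}-y_t^\circ|\le n^{-1/4-7\kappa}
\]
has conditional probability at least $cn^{-1/4-15\kappa/2}$. On this event, $|s_{t+1}|\lessapprox n^{-1/2-6\kappa}$ and $|f_{t+1}|\ge\frac12n^{-1/2-4\kappa}$. Hence $|\xi_{t+1}|\gtrapprox n^{2\kappa}$. This forces $\Theta=t+1$ and $|\eps_\Theta|\ge n^\kappa$. These events are therefore disjoint for different $t$. Summing their probabilities gives $\Q\{|\eps_\Theta|\ge n^\kappa\}\ge n^{-9\kappa}$. Since $\Theta\le3n$, \eqref{eq:back} completes the proof.
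\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:settle}]
The inequality $s_t\le1/2$ is equivalent to $|\beta_t-1|\ge1$. By Lemmas~\ref{lem:upper} and~\ref{lem:quiet}, a threshold $\delta t^{-\alpha}$ is exceeded during $[n,2n]$ with probability at most $n^{-m/2+o(1)}$. Summing over dyadic intervals gives the upper bound.

The control equation gives $|\eps_t|\le|b_1|\mathsf e_t\norm{x_t}$. On the event in Lemma~\ref{lem:burst}, both $|\eps_t|$ and $\mathsf e_t$ therefore exceed $\delta$ for large $n$. Lemmas~\ref{lem:entry} and~\ref{lem:burst} give $\Prob\{T\ge n\}\ge n^{-m/2-18\kappa-o(1)}$. Let $\kappa\to0$. The statement about moments follows from the tail.
\end{proof}

\section{Conclusion}
For Gaussian noise and zero reference, and under Assumption~\ref{ass:plant}, the logarithmic information about the input gain has a direct cost in control. Gain errors have polynomial probabilities with an explicit rate function. The last burst and the last error in the feedback coefficients have tail index $(d-1)/2$. Our estimates identify these exponents but not the subpolynomial factors, so they leave the moment of order exactly $(d-1)/2$ undecided. Nonzero references and non-Gaussian noise are not covered.

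\end{document}
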